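\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\step}[1]{\par\vspace{4pt}\noindent\textbf{#1}}

\title{A Short Proof of the Representation Complexity Hierarchy among Model-based, Policy-based, and Value-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) algorithms approximate a model, a policy, or a value function. Feng and Zhong showed that these targets can differ sharply in representation complexity. In two of their families of Markov decision processes (MDPs), the model is in $\AC$ and the optimal policy and value are $\NP$-complete. In two others, the model and an optimal policy are in $\AC$ and the optimal value is $\PT$-complete. Corresponding separations hold for multi-layer perceptrons (MLPs). We give a short, self-contained proof of this hierarchy for the same four families. The circuit upper bounds follow from counting memory reads. The completeness results follow from two identities for the optimal value. The MLP results then become corollaries, because a layer of log-precision neurons can be traded for a layer of threshold gates and conversely. We also state the conventions on which the original proof relies and show why they are needed.
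\end{abstract}

\section{Introduction}

A reinforcement learning (RL) algorithm with function approximation must choose what to approximate: the model, the optimal policy, or the optimal value function. Its guarantees usually assume that this target lies in a given function class, so it matters how rich that class has to be. \citet{dong} and \citet{zhu} exhibited Markov decision processes (MDPs) with simple models and complicated optimal values. \citet{fz} went further and separated all three targets, both for circuits and for multi-layer perceptrons (MLPs).

Their proof, the only one we know, proceeds function by function. It consists of ten circuit constructions, ten MLP constructions, and six completeness arguments. It also quotes four outside theorems, including a simulation of Transformers by threshold circuits. This raises a question:
\begin{center}
\emph{Does the whole hierarchy follow from a few elementary observations?}
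\end{center}

\subsection{Our Contributions}

We show that it does. Table~\ref{table} lists the results, and the proof has three ingredients.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
MDP & Target & Complexity & MLP & Reason \\ \hline
 & Model & $\AC$ & yes & lookups \\
3-SAT MDP, $\NP$ MDP & Policy & $\NP$-complete & no & identity \eqref{eq:policy} \\
 & Value & $\NP$-complete & no & actions are witnesses \\ \hline
 & Model & $\AC$ & yes & lookups \\
CVP MDP, $\PT$ MDP & Policy & $\AC$ & yes & lookups \\
 & Value & $\PT$-complete & no & identity \eqref{eq:value} \\ \hline
\end{tabular}
\caption{The hierarchy of \citet{fz}. The MLP column is derived through Lemma~\ref{lem:mlp}. Its negative entries are conditional, as stated in Theorem~\ref{thm:mlp}.}
\label{table}
\end{table}

\begin{itemize}
\item \textbf{Counting reads replaces the circuit constructions.} In all four MDPs, each coordinate of the next state is found by following $O(1)$ pointers. Any such function is a polynomial-size OR of ANDs, so no explicit circuit has to be designed.
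\item \textbf{Two identities give the completeness results.} In the first two MDPs, the number $Q_1^*(s,1)$ is itself an optimal action whenever the action matters. The policy therefore needs no verifier or reduction of its own. In the other two, a single counter yields both an optimal policy and a closed formula for $Q_1^*$.
\item \textbf{One lemma replaces the MLP constructions and the Transformer theorem.} Coding a number $h$ by the bits $\one[h\ge\theta]$ converts threshold circuits into MLPs and back, layer by layer.
\end{itemize}

The only outside fact about circuits that the proof uses is that two binary integers can be added and compared in $\AC$. The forms of the Cook--Levin and Ladner theorems that we need take a few lines from the first ingredient.

Our statements fix three points that the original ones leave open. In the CVP and $\PT$ MDPs, circuits have a single sink and states are reachable; if either condition is dropped, the theorem is false. In the MLP lower bounds, completeness of the underlying language refers to $\TC$ reductions; other reductions call for other hypotheses, which we determine. Appendix~\ref{app:discussion} justifies these points and is not needed for the proof. We do not treat the extensions to stochastic MDPs and Transformers in the appendices of \citet{fz}.

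\subsection{Related Works}

\paragraph{Representation Complexity in RL.} The four MDPs and the hierarchy are due to \citet{fz}. So are the greedy policy of Section~\ref{sec:p}, the placement of hard instances in initial states, and the use of branch choices as witnesses. Our contribution is the shorter derivation. \citet{zhu} had earlier separated models from values at the level of $\AC$. \citet{shan} restate the $\PT$-completeness result to motivate critics that reason before they predict.

\paragraph{Classic Computational Complexity Results.} \citet{pt} proved that solving an explicitly given MDP is $\PT$-complete. For succinctly given MDPs, \citet{allender} and \citet{liberatore} showed, under standard assumptions, that optimal policies need not have small circuits.

\paragraph{Neural Networks and Threshold Circuits.} Our tools are classical. Turning a decision tree into an OR of ANDs is folklore, and the nonadaptive case appears in \citet{ms} and \citet{fz}. Simulations between neural networks and threshold circuits go back at least to \citet{mss} and, for neurons with finitely many values, to \citet{op}. \citet{ms} treat log-precision Transformers. \citet{fz} also note that ReLU units implement threshold gates, but do not derive their MLP upper bounds from this.

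\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\relu(z)=\max\{z,0\}$. The indicator of a statement $E$ is $\one[E]$.

\section{Preliminaries}

\subsection{Markov Decision Process}

Our MDPs are deterministic, with horizon $H$, transition map $\cP(s,a)$, and reward $r(s,a)$. The pair $(\cP,r)$ is the \emph{model}. A policy $\pi^*=\{\pi_h^*\}_{h\in[H]}$, whose components map states to actions, is \emph{optimal} if it maximizes the remaining total reward from every state and step. The optimal value is
\begin{equation}\label{eq:max}
Q_1^*(s_1,a_1)=\max_{a_2,\dots,a_H}\ \sum_{h=1}^H r(s_h,a_h),\qquad s_{h+1}=\cP(s_h,a_h).
\end{equation}
As a decision problem, computing $Q_1^*$ means deciding whether $Q_1^*(s,a)>\gamma$, given a state $s$, an action $a$, and a rational $\gamma$. For binary actions, computing $\pi_1^*$ means deciding whether $\pi_1^*(s)=1$.

\subsection{Computational Complexity}

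The class $\AC$ consists of the functions computed by constant-depth, polynomial-size circuits with NOT gates and unbounded fan-in AND and OR gates. Allowing majority gates gives $\TC$. All families of circuits and networks are log-space uniform, so $\AC\subseteq\TC\subseteq\mathsf{L}\subseteq\PT\subseteq\NP$.

States and actions of the $n$-th MDP are tuples of $\mathrm{poly}(n)$ \emph{cells}, each holding an integer in $\{0,\dots,W\}$ with $W=\mathrm{poly}(n)$. A literal, a symbol, a pointer, or a counter occupies one cell. Circuits receive cells in binary. MLPs receive one coordinate per cell, as in \citet[Appendix E.1]{fz}.

\begin{definition}[Lookup]
A function is a \emph{lookup} if an $O(\log n)$-space algorithm computes it after reading $O(1)$ cells. The position of each cell may depend on the contents of those read earlier. The algorithm knows $n$ and, for an indexed family of lookups, the index.
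\end{definition}

A lookup has only polynomially many possible runs, and hence lies in $\AC$ (Lemma~\ref{lem:lookup}).

\section{Separating Model-based RL from Model-free RL}\label{sec:np}

The 3-SAT MDP and the $\NP$ MDP have the same clock, so we define them together.

\begin{definition}[3-SAT MDP and $\NP$ MDP; \citealp{fz}]
A state is a pair $(c,k)$ of a configuration and a clock $k\in\{0,\dots,2m+2\}$. The actions are $0$ and $1$, and $H=m+2$. The model is
\[
\cP((c,k),a)=\begin{cases}
(c,m+2)& k=0,\ a=0,\\
(c,1)& k=0,\ a=1,\\
(c',k+1)& 1\le k\le m,\\
(c,\min\{k+1,2m+2\})& k>m,
\end{cases}
\]
\[
r((c,k),a)=\one[k=m+1\text{ and $c$ is accepting}]+\tfrac12\,\one[k=2m+2].
\]
\begin{itemize}
\item In the \emph{3-SAT MDP}, $m=n$ and $c=(\psi,v)$. Here $\psi$ is a 3-CNF formula with $n$ clauses over $n$ variables, and $v\in\{0,1\}^n$. The update $c'$ sets $v[k]=a$, and $c$ is accepting if $v$ satisfies $\psi$. Initial states have $v=0^n$ and $k=0$.
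\item In the \emph{$\NP$ MDP} of a language $\cL$, fix a nondeterministic Turing machine with two branches per step that recognizes $\cL$ in $m=\mathrm{poly}(n)$ steps. Then $c$ consists of its state, tape, and head position. The update $c'$ is one step along branch $a$ (no change after halting), and $c$ is accepting if its state is. Initial states have a starting configuration and $k=0$.
\end{itemize}
\end{definition}

Stopping the clock at $2m+2$ only keeps it inside the state space.

\begin{theorem}[Representation complexity of the 3-SAT MDP and $\NP$ MDP]\label{thm:np}
For the 3-SAT MDP, and for the $\NP$ MDP of any $\NP$-complete language, $\cP$ and $r$ are in $\AC$. Under polynomial-time reductions, computing $Q_1^*$ is $\NP$-complete. Computing $\pi_1^*$ is $\NP$-hard for every optimal policy and $\NP$-complete for a suitable one.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:np}.
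\end{proof}

The policy and the value are handled at once because one may take
\begin{equation}\label{eq:policy}
\pi_1^*(s)=Q_1^*(s,1)\qquad\text{for every }s=(c,k)\text{ with }k\le m.
\end{equation}

\begin{remark}
Membership in $\NP$ can only be claimed for a suitable optimal policy, since ties between actions can be broken in an uncomputable way.
\end{remark}

\section{Separating Policy-based RL from Value-based RL}\label{sec:p}

In the next two MDPs, the agent evaluates a circuit one node at a time. The name CVP refers to the circuit value problem.

\begin{definition}[CVP MDP and $\PT$ MDP; \citealp{fz}]\label{def:p}
A state contains a circuit $C$ and a vector $v\in\{0,1,\texttt{Unknown}\}^N$. The circuit has nodes $1,\dots,N$, and its output node $N$ is its only sink. Each node is a leaf or a gate $\wedge,\vee,\neg$, described by its type and two pointers. The actions are $[N]$, and $H=N+1$. Action $a$ evaluates node $a$ on the values that $v$ holds for its predecessors and writes the result to $v[a]$. The result is \texttt{Unknown} if some predecessor is. The reward is $\one[v[N]=1]$. Initial states have all of $v$ \texttt{Unknown}, and the state space consists of the states reachable from them.
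\begin{itemize}
\item In the \emph{CVP MDP}, $N=n$, the leaves are constants, and $C$ is arbitrary.
\item In the \emph{$\PT$ MDP} of $\cL\in\PT$, $N$ is a sufficiently large polynomial in $n$. The state also contains $x\in\{0,1\}^n$, the leaves point to bits of $x$, and $C$ is any such circuit that decides $\cL$ on length $n$.
\end{itemize}
\end{definition}

\begin{theorem}[Representation complexity of the CVP MDP and $\PT$ MDP]\label{thm:p}
For the CVP MDP, and for the $\PT$ MDP of any $\PT$-complete language, $\cP$, $r$, and an optimal policy are in $\AC$. Computing $Q_1^*$ is $\PT$-complete under log-space reductions.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:p}.
\end{proof}

Here the value has a closed form. If $y(s)$ is the true output of the circuit in $s$, and $K(s)$ is the number of known entries of $v$, then
\begin{equation}\label{eq:value}
Q_1^*(s,a)=r(s,a)+y(s)\cdot K(\cP(s,a)).
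\end{equation}

\section{Consequences for Deep Reinforcement Learning}\label{sec:mlp}

\begin{definition}[Log-precision MLP]
An \emph{MLP} has constant depth and polynomial width. Its weights and neuron values are floating-point numbers of $O(\log n)$ bits. Each neuron evaluates an affine function of the previous layer, applies $\relu$ unless it is an output, and truncates the result toward zero.
\end{definition}

\begin{lemma}\label{lem:mlp}
A function from tuples of cells to tuples of multiples of $\frac12$ in $[0,\mathrm{poly}(n)]$ is represented by an MLP if and only if it is in $\TC$.
\end{lemma}

\begin{theorem}[Representation by MLPs]\label{thm:mlp}
\leavevmode
\begin{enumerate}
\item[(i)] MLPs represent the models of all four MDPs, and optimal policies of the CVP MDP and the $\PT$ MDP.
\item[(ii)] If $\TC\ne\NP$, no MLP represents $Q_1^*$ or any optimal $\pi_1^*$ of the 3-SAT MDP. If $\TC\ne\PT$, no MLP represents $Q_1^*$ of the CVP MDP.
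\item[(iii)] The same conclusions hold, respectively, for the $\NP$ MDP and the $\PT$ MDP whenever $\cL\notin\TC$. In particular, they hold under the hypotheses of (ii) when $\cL$ is complete for its class under $\TC$ reductions.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:mlp} and Theorem~\ref{thm:mlp}]
Both proofs are in Appendix~\ref{app:mlp}.
\end{proof}

\begin{remark}
The same proofs apply to nonuniform MLPs. The hypotheses then say that $\NP$, $\PT$, or $\cL$ does not lie within nonuniform $\TC$.
\end{remark}

\section{Conclusions}

The hierarchy of \citet{fz} has a short explanation. Each coordinate of one step reads only a few cells, whereas an episode carries out a whole computation. The value always reveals the outcome of that computation. The policy must reveal it when the agent is offered a fixed payoff for giving up, and need not when the agent only has to keep evaluating. MLPs inherit both separations from $\TC$.

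\appendix

\section{Discussion of the Conventions}\label{app:discussion}

\citet[Appendix D]{fz} assert that evaluating the first available node is optimal. This requires a single sink and reachable states. If either condition is dropped, every optimal policy of the CVP MDP computes the parity of $z\in\{0,1\}^t$, as the next two examples show. Parity is not in $\AC$ \citep{fss}.

\step{Several Sinks.} Take levels $0,\dots,t$ with two nodes each. Level $0$ has two constants $1$. Level $i$ copies level $i-1$ through gates $g\vee g$, with the two wires crossed exactly when $z_i=1$. The output, one of the top nodes, depends on a single leaf, selected by the parity of $z$. Reward accrues at every step once the output is known, so that leaf is the only optimal first action.

\step{Unreachable States.} Take constant leaves $w=1$, $z_i$, and $\bar z_i=1-z_i$. Let $g_0=w\vee w$ and $g_i=(g_{i-1}\wedge\bar z_i)\vee(\neg g_{i-1}\wedge z_i)$, with output $g_t$ and $G$ gates in total. Store \texttt{Unknown} at the gates, the wrong value $0$ at $w$, and the true values at the other leaves. Every gate must be evaluated, beginning with $g_0$, before any reward. If the parity is odd, $G$ actions suffice, and the only optimal first action is $g_0$. If it is even, $g_0$ must be evaluated after $w$ has been corrected. Then $G+1$ actions are necessary and sufficient, and the only optimal first action is $w$.

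\step{Other Reductions.} A language that is $\NP$-complete under polynomial-time reductions lies outside $\TC$ if $\PT\ne\NP$. One that is $\PT$-complete under log-space reductions does so if $\mathsf{L}\ne\PT$. Theorem~\ref{thm:mlp}(iii) thus covers all such languages under these hypotheses, which are also necessary. If either fails, $\{x:x_1=1\}$ is complete in the corresponding sense. In its $\NP$ MDP, for a machine that reads the first bit and halts, $Q_1^*$ is a lookup. In its $\PT$ MDP, $Q_1^*\in\TC$ by \eqref{eq:value}. Covering all such languages under the hypotheses of Theorem~\ref{thm:mlp}(ii) would therefore prove $\PT=\NP\Rightarrow\TC=\NP$ and $\mathsf{L}=\PT\Rightarrow\TC=\PT$. We know no proof of either implication, and we do not claim that reading.

\section{Proofs for Section~\ref{sec:np}}\label{app:np}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We treat both MDPs together.

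\step{Model.} Each cell of the next state is a lookup. Read $k$, $a$, and the old content of the cell; in the $\NP$ MDP, also read the machine state, the head position, and the scanned symbol. The tests on $k$ in the reward are lookups. So is acceptance in the $\NP$ MDP. In the 3-SAT MDP, acceptance is an AND of one lookup per clause, which reads three literals and then their variables. By Lemma~\ref{lem:lookup}, $\cP$ and $r$ are in $\AC$.

\step{Membership in $\NP$.} By \eqref{eq:max}, a sequence of actions certifies $Q_1^*(s,a)>\gamma$.

Let $s=(c,k)$ with $k\le m$. If $k=a=0$, the clock skips $m+1$ and reaches $2m+2$ at the last step, so the return is $\frac12$. Otherwise the clock runs through $k,\dots,k+m+1<2m+2$, so the return is $0$ or $1$. Hence $Q_1^*(s,1)\in\{0,1\}$ and $Q_1^*(s,0)\in[0,1]$, which shows that the choice \eqref{eq:policy} is optimal. For $k>m$ the action has no effect. So $\pi_1^*(s)=\one[Q_1^*(s,1)>\frac12]$ is optimal at every state, and computing it is a special case of the value problem.

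\step{Hardness.} In the $\NP$ MDP of $\cL$, let $s_x$ be the initial state on input $x$. For the 3-SAT MDP, let $\cL\in\NP$ be arbitrary and take the formula of Lemma~\ref{lem:unroll}(a). Fix its input variables to $x$ by one clause each, and repeat a clause until there are at least as many clauses as variables. Let $s_x$ be the resulting initial state. In both cases each cell of $s_x$ is a lookup in $x$.

After action $1$ at $s_x$, the next $m$ actions select an arbitrary computation path or assignment. Thus $Q_1^*(s_x,1)=\one[x\in\cL]$. Since $Q_1^*(s_x,0)=\frac12$, every optimal policy satisfies
\begin{equation}\label{eq:hard-np}
\pi_1^*(s_x)=Q_1^*(s_x,1)=\one[x\in\cL].
\end{equation}
Both problems are therefore $\NP$-hard.
\end{proof}

\section{Proofs for Section~\ref{sec:p}}\label{app:p}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
Call a node \emph{ready} if it is unknown and all its predecessors are known. Let $\pi(s)$ be the first ready node, or $N$ if there is none.

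\step{Model and Policy.} The reward is a lookup. So is each cell of the next state: read $a$, the description of node $a$, the at most two cells it points to, and the old content. Whether a given node is ready is a lookup in the same way. Each event $\pi(s)=i$ is an AND of readiness tests and their negations, and each bit of $\pi(s)$ is an OR of such events. Hence $\cP$, $r$, and $\pi$ are in $\AC$.

\step{Optimality and Value.} By induction along an episode, every known node holds its true value and has only known predecessors. Choosing a ready node therefore raises $K$ by one, and any other action changes nothing. If $K<N$, acyclicity provides a ready node. So after $t$ actions from $s$ we have $K\le\min\{N,K(s)+t\}$, and $\pi$ attains equality for every $t$.

Every node has a path to the only sink, so node $N$ is known exactly when $K=N$. The reward is thus $y\cdot\one[K=N]$. This is nondecreasing in $K$, so $\pi$ is optimal from every state and step. Among the $N$ states that $\pi$ visits at steps $2,\dots,N+1$, starting from $s'=\cP(s,a)$, exactly $K(s')$ have $K=N$. This proves \eqref{eq:value}, which can be evaluated in polynomial time.

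\step{Hardness.} In the $\PT$ MDP of $\cL$, let $s_x$ be the initial state with input $x$ and the circuit of Lemma~\ref{lem:unroll}(b). For the CVP MDP, let $\cL\in\PT$ be arbitrary and use that circuit with the bits of $x$ as constant leaves. Again each cell of $s_x$ is a lookup in $x$. Since node $1$ is a leaf, \eqref{eq:value} gives
\begin{equation}\label{eq:hard-p}
Q_1^*(s_x,1)=\one[x\in\cL].
\end{equation}
So deciding $Q_1^*(s,a)>\gamma$, and likewise $Q_1^*(s,a)=1$, is $\PT$-complete.
\end{proof}

\section{Proofs for Section~\ref{sec:mlp}}\label{app:mlp}

\begin{proof}[Proof of Lemma~\ref{lem:mlp}]
If $h$ takes values in $\{\theta_0<\dots<\theta_q\}$, call the bits $\one[h\ge\theta_j]$ its \emph{code}. Every function of $h$ is affine in the code:
\begin{equation}\label{eq:code}
f(h)=f(\theta_0)+\sum_{j=1}^q\big(f(\theta_j)-f(\theta_{j-1})\big)\,\one[h\ge\theta_j].
\end{equation}

\step{From Circuits to MLPs.} For integers $z$ and $j$,
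\[
\one[z\ge j]=\relu(z-j+1)-\relu(z-j).
\]
With \eqref{eq:code}, this makes every binary digit of an input cell an affine function of one layer of neurons. Arrange the circuit in layers. Each AND, OR, NOT, or majority gate has the form $\one[z\ge j]$ for a signed sum $z$ of the preceding bits, so each layer of gates costs one more layer of neurons. The output layer adds up the output digits with their place values. All numbers involved are multiples of $\frac12$ of polynomial magnitude, so $O(\log n)$ bits hold them exactly.

\step{From MLPs to Circuits.} Every input cell and every neuron has polynomially many possible values, and hence a code of polynomial length. The code bits of the input cells are lookups. By \eqref{eq:code}, the weighted sum $z$ entering a neuron is affine in the codes of the previous layer. This remains true if individual products are truncated. The neuron is a nondecreasing function of $z$, so each bit of its code is a single weighted threshold gate on those codes. After scaling by a power of two, the parameters of this gate are integers of polynomial length, computable in log space. Lemma~\ref{lem:threshold} puts each of the constantly many layers in $\TC$. Finally, each binary digit of an output $h$ is an OR of events $h=\theta_j$, and each such event depends on at most two code bits.
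\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlp}]
Part (i) follows from Theorems~\ref{thm:np} and~\ref{thm:p}, Lemma~\ref{lem:mlp}, and $\AC\subseteq\TC$. If an MLP represented one of the functions in (ii) or (iii), that function would be in $\TC$. The map $x\mapsto s_x$ is in $\AC$, so \eqref{eq:hard-np} or \eqref{eq:hard-p} would give $\cL\in\TC$. This proves (iii). It also proves (ii), where $\cL$ is an arbitrary language in $\NP$ or $\PT$.
\end{proof}

\section{Auxiliary Lemmas}

These three facts are standard. We include their proofs to keep the paper self-contained.

\begin{lemma}[Lookups]\label{lem:lookup}
Every lookup is in $\AC$.
\end{lemma}

\begin{proof}
An algorithm that reads at most $q$ cells has at most $(W+1)^q$ possible runs, and they can be listed in log space. The event that a given run occurs is an AND of input bits and their negations. Each output bit is an OR of such events.
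\end{proof}

\begin{lemma}[Unrolling; \citealp{cook,levin,ladner}]\label{lem:unroll}
The following can be constructed from $1^n$ in log space.
\begin{enumerate}
\item[(a)] For $\cL\in\NP$, a 3-CNF formula $\varphi$ such that $x\in\{0,1\}^n$ is in $\cL$ exactly when $\varphi(x,\cdot)$ is satisfiable.
\item[(b)] For $\cL\in\PT$ and any sufficiently large polynomial $N$, a circuit of fan-in at most two that decides $\cL$ on length $n$ and has exactly $N$ nodes, with node $1$ a leaf and node $N$ the only sink.
\end{enumerate}
\end{lemma}

\begin{proof}
In one step of a Turing machine, each new cell is a lookup. Stack one circuit from Lemma~\ref{lem:lookup} per step, test for acceptance, and split the gates into binary ones. The result decides acceptance from $x$ and the branch choices. For (a), introduce a variable for each gate, write its equation as clauses of three literals, and add a clause asserting the output. For (b), use a deterministic machine, list the leaves first, and obtain constants from $x_1\wedge\neg x_1$. For each original node $g$ in turn, replace the current output $o$ by $o\vee(o\wedge g)$. This leaves one sink. Then pad with gates $o\vee o$.
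\end{proof}

\begin{lemma}[Weighted threshold gates; \citealp{csv}]\label{lem:threshold}
A gate $\one[\sum_{i\le p}w_ib_i\ge t]$ on polynomially many bits, whose parameters are log-space computable integers of polynomial length, is in $\TC$.
\end{lemma}

\begin{proof}
Treat $t$ as the weight of a constant input and move negative terms to the other side. Since comparison is in $\AC$, it suffices to compute $\sum_{i\le p}w_ib_i$ in binary when all $w_i\ge0$. Write the weights in base $B$, where $B\in(p,2p]$ is a power of two. Let $d_j<B^2$ be the sum of the $j$-th digits of those $w_i$ with $b_i=1$. Each test $d_j\ge\theta$ is a majority gate with repeated and constant inputs, and these tests give $d_j$ in binary. The desired sum is $\sum_{j\text{ even}}d_jB^j+\sum_{j\text{ odd}}d_jB^j$. Each half is a concatenation of its $d_j$, so only one addition of two integers remains.
\end{proof}

\end{document}
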